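# A Short Proof of the Risk Bounds for Adaptive Context Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Vert introduced four estimators of a conditional distribution on a finite alphabet, obtained by aggregating Laplace or adaptive Laplace estimators over all context trees with a progressive mixture or a Gibbs rule. His main result is that each of them predicts as well as any tree model, up to a remainder linear in the size of the tree. We prove the four bounds together, for the same estimators and with slightly smaller constants, without appealing to any aggregation theorem. The Gibbs rule is handled by one elementary convexity inequality, which also allows a wider range of temperatures.**

***Index Terms*—Aggregation, context trees, Gibbs estimator, Kullback–Leibler risk, leave-one-out method.**

## I. Introduction

Suppose that a letter is to be predicted from the string that precedes it. A context tree $\mathcal S$ specifies how much of that string is read, and a parameter $\theta$ assigns a distribution to each context. Since a suitable tree is rarely known in advance, one looks for an estimator $\hat P$, computed from $N-1$ observations, whose Kullback–Leibler risk satisfies

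$$R(\hat P)\le\inf_{\mathcal S,\theta}\left\{R(P_{\mathcal S,\theta})+\frac{c_N(\mathcal S)}{N}\right\}\tag{1}$$

whether or not the data come from a tree model. The main result of Vert [1, Theorems 4 and 6] gives (1), with explicit constants, for four estimators. We give a short and complete proof of this result (Theorem 3).

The argument in [1] combines a bound for each tree, a bound on the prior, and two aggregation theorems quoted from Catoni [2], [3]. We keep this outline, which mirrors the construction of the estimators, and simplify it in three ways.

- The deepest ingredient is Catoni's theorem on the Gibbs rule, whose proof controls second and third moments of the log-likelihood along a family of Gibbs measures [3], [4, Ch. 4]. We replace this analysis by the inequality $e^{(1-\beta)t}-e^{-\beta t}\ge t$, applied to a centered random variable.
- The Laplace and adaptive Laplace estimators have separate proofs in [1], the second with five error terms and an estimate of the unobserved part of the support. One computation covers both, and monotonicity makes that estimate unnecessary.
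- The fixed-point analysis of the prior becomes a one-line induction. The constants in all four bounds come from checking one affine inequality at two points.

Several of the ideas we use are known. The telescoping argument for progressive mixtures is due to Barron [5] and Catoni [2]; see also [6]. The leave-one-out treatment of the Laplace estimator comes from [2]. Its extension to trees and to adaptive smoothing, including the separation of letters seen once and the use of inverse binomial moments, comes from [1]. So does the recursion for the prior, in the tradition of context-tree weighting [7]. Mourtada [8] analyzes the same adaptive smoothing for a single distribution, in terms of effective support sizes.

The closest work to our treatment of the Gibbs rule is that of Høgsgaard, Rebeschini, and Wegel [9]. They write the leave-one-out weights as a tilt of the full-sample weights, bound the resulting loss by the mean loss under the latter, and sum over the sample. We use the same scheme, and for the squared loss they too integrate a pointwise inequality. Their general tilting lemma, however, is for Lipschitz and strongly convex losses. In the present problem it requires an inverse temperature $\beta=O(N^{-2})$, for which (1) is useless. Lemma 2 below allows $\beta$ of order $\log\log N/\log N$.

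Section II fixes the notation. Sections III, IV, and V deal in turn with a single tree, the prior, and the aggregation rules. The main theorem is stated and proved in Section VI.

## II. Definitions and Notation

### A. Observations and Risk

Fix an alphabet $\mathcal A$ of size $a\ge2$, a depth $D\ge0$, and an integer $N\ge3$. Logarithms are natural. The variables $Z_i=(X_i,Y_i)$, $1\le i\le N$, take values in $\mathcal A^D\times\mathcal A$. Their joint law $P_N$ is always assumed to be *exchangeable*, that is, invariant under permutations of the indexes.

An *estimator* $\hat P$ is a conditional distribution of $y$ given $x$, computed from $Z_1^{N-1}$. For $z=(x,y)$ we abbreviate $\hat P(y\,|\,x)$ to $\hat P(z)$. The *risk* and the *loss* of $\hat P$ are

$$R(\hat P)=\boldsymbol E\log\frac{P_N(Y_N\,|\,X_N,Z_1^{N-1})}{\hat P(Z_N)},\qquad L(\hat P)=-\boldsymbol E\log\hat P(Z_N).$$

They differ by a finite constant that does not depend on $\hat P$, so it is enough to compare losses.

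Let $I$ be a set of indexes containing $N$, and suppose that $\hat P$ is symmetric in $(Z_j)_{j\in I\setminus\{N\}}$. For $i\in I$, let $\hat P^{(i)}$ be computed with $(Z_j)_{j\in I\setminus\{i\}}$ in place of these observations. Exchanging $Z_i$ and $Z_N$ gives the *leave-one-out identity*

$$|I|\,L(\hat P)=-\boldsymbol E\sum_{i\in I}\log\hat P^{(i)}(Z_i).\tag{2}$$

An integer $K\in[0,N-1]$ divides the data into a training set $Z_1^K$ and a validation set $Z_{K+1}^{N-1}$. We write

$$n=K+1,\qquad M=N-K,\qquad\text{so that}\quad n+M=N+1.$$

### B. Context Trees

A *tree* is a nonempty set of strings over $\mathcal A$ that is closed under taking suffixes. Let $\mathcal C_D$ be the set of trees whose strings have length at most $D$. For $\mathcal S\in\mathcal C_D$ and $x\in\mathcal A^D$, let $s_{\mathcal S}(x)$ be the longest suffix of $x$ in $\mathcal S$. We say that $(x,y)$ *falls at* the node $s_{\mathcal S}(x)$. A family $\theta=(\theta_s)_{s\in\mathcal S}$ of distributions on $\mathcal A$ defines

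$$P_{\mathcal S,\theta}(y\,|\,x)=\theta_{s_{\mathcal S}(x)}(y).$$

## III. Estimation on a Fixed Tree

### A. Two Smoothing Rules

Fix $\mathcal S\in\mathcal C_D$. If $m$ training observations fall at a node, and $m_y$ of them carry the letter $y$, then the estimator $Q_{\mathcal S}$ predicts $y$ at that node with probability

$$\frac{m_y+d/a}{m+d}.\tag{3}$$

The two estimators of [1] correspond to two choices of $d$. For each choice we attach numbers $g(s)$ and $\zeta(s)$ to the nodes.

*Laplace estimator:* Here $d=a$, and we put $g(s)=a-1$ and $\zeta(s)=0$.

*Adaptive Laplace estimator:* Here $d$ is the number of letters with $m_y>0$, with $d=1$ if $m=0$. For this estimator we assume, as in [1, Sec. III-B], that the $Z_i$ are independent and identically distributed (i.i.d.). Let

$$p_{s,y}=\Pr\{s_{\mathcal S}(X_1)=s,\ Y_1=y\},\qquad \mathcal A_s=\{y:p_{s,y}>0\},\qquad a(s)=|\mathcal A_s|,$$

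and let $\epsilon$ be the smallest nonzero $p_{s,y}$. The function

$$f(d)=d-1+d\left(1-\frac da\right)=a-1-\frac{(a-d)^2}{a}$$

is positive and increasing on $[1,a]$. If $a(s)\ge1$, we put $g(s)=f(a(s))$ and

$$\zeta(s)=\frac{a(s)^3}{a}e^{-n\epsilon}+\frac{3a(s)}{n\epsilon}+n\log(a)\,(a(s)+1)\,e^{-(n-1)\epsilon}.$$

Thus $g(s)+\zeta(s)$ is exactly the quantity $\gamma_{K+1}(s)$ of [1]. At a node of probability zero we put $g(s)=\zeta(s)=0$.

In all cases $0\le g(s)\le a-1$ and $\zeta(s)\ge0$.

### B. A Common Risk Bound

*Theorem 1:* For both estimators and every $\theta$,

$$R(Q_{\mathcal S})\le R(P_{\mathcal S,\theta})+\sum_{s\in\mathcal S}\left(\frac{g(s)}{n}+\frac{\zeta(s)}{n+1}\right).$$

*Proof of Theorem 1:* We may suppose that $R(P_{\mathcal S,\theta})$ is finite. At a node $s$, let $m$, $m_y$, and $d$ now be computed from the $n$ observations indexed by $I=\{1,\dots,K,N\}$. Let $d_y\in[1,d]$ be the value of $d$ after one occurrence of $y$ is deleted. By (2) and (3),

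$$n\bigl(L(Q_{\mathcal S})-L(P_{\mathcal S,\theta})\bigr)=\sum_{s\in\mathcal S}\boldsymbol E\Delta_s,$$

where, with sums over the letters such that $m_y>0$,

$$\Delta_s=\sum_y m_y\log\frac{\theta_s(y)(m-1+d_y)}{m_y}+\sum_y m_y\log\frac{m_y}{m_y-1+d_y/a}.$$

Since $\log t\le t-1$, the first sum is at most $(m-1+d)-m=d-1$. For the Laplace estimator $d=d_y=a$, so the second sum vanishes and the proof is complete.

For the adaptive estimator, a node of probability zero contributes nothing, so let $a(s)\ge1$. In the second sum, a term with $m_y=1$ is at most $\log a$. There are at most $d$ terms with $m_y\ge2$. Each has $d_y=d$ and, again by $\log t\le t-1$, is at most

$$\frac{m_y}{m_y-1}\left(1-\frac da\right)\le1-\frac da+\frac3{m_y+1}.$$

Almost surely all observed letters lie in $\mathcal A_s$. Hence $f(d)\le f(a(s))=g(s)$, and

$$\Delta_s\le g(s)+\sum_{y\in\mathcal A_s}\left(\frac3{m_y+1}+\mathbf 1(m_y=1)\log a\right).$$

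Each $m_y$ in this sum is binomial with parameters $n$ and $p=p_{s,y}\ge\epsilon$. Therefore

$$\boldsymbol E\frac1{m_y+1}=\int_0^1(1-p+pt)^n\,dt\le\frac1{(n+1)\epsilon},\qquad\Pr\{m_y=1\}\le np\,e^{-(n-1)\epsilon}.$$

Using $\sum_yp_{s,y}\le1$, and then $(n+1)/n\le a(s)+1$, we get

$$\boldsymbol E\Delta_s\le g(s)+\frac{3a(s)}{(n+1)\epsilon}+n\log(a)\,e^{-(n-1)\epsilon}\le g(s)+\frac n{n+1}\zeta(s).\qquad\square$$

## IV. The Prior on Trees

The prior of [1] is $\pi(\mathcal S)=c_D^{|\mathcal S|}$, where $c_D>0$ makes the total mass of $\mathcal C_D$ equal to one.

*Lemma 1:* For every $\mathcal S\in\mathcal C_D$,

$$\log\frac1{\pi(\mathcal S)}\le|\mathcal S|(1+\log a).$$

*Proof of Lemma 1:* Let $x=1/(ea)$ and $F_D=\sum_{\mathcal S\in\mathcal C_D}x^{|\mathcal S|}$. A tree consists of a root and $a$ possibly empty subtrees, so $F_0=x$ and $F_{D+1}=x(1+F_D)^a$. Since $x(1+1/a)^a\le1/a$, induction gives $F_D\le1/a<1$. Hence $c_D>x$. $\square$

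## V. Aggregation by Progressive Mixture and Gibbs Rules

For $\beta>0$ and $K+1\le j\le N$, let

$$G_{j,\beta}(z)=\frac{\sum_{\mathcal S}\pi(\mathcal S)\left(\prod_{i=K+1}^{j-1}Q_{\mathcal S}(Z_i)\right)^{\beta}Q_{\mathcal S}(z)}{\sum_{\mathcal S}\pi(\mathcal S)\left(\prod_{i=K+1}^{j-1}Q_{\mathcal S}(Z_i)\right)^{\beta}}.$$

The *progressive mixture estimator* is $M^{-1}\sum_{j=K+1}^NG_{j,1}$. The *Gibbs estimator* at inverse temperature $\beta$ is $G_{N,\beta}$.

Put $\chi=\log(N+a)$ for Laplace estimators and $\chi=\log(N+a)+\log a$ for adaptive ones. Then $\chi>1$, and (3) shows that $e^{-\chi}\le Q_{\mathcal S}(z)\le1$.

*Theorem 2:* Let $\hat P$ be either the progressive mixture estimator, in which case we set $\beta=1$, or the Gibbs estimator with $0<\beta\le(\log\chi)/\chi$. Then, for every $\mathcal S\in\mathcal C_D$,

$$R(\hat P)\le R(Q_{\mathcal S})+\frac1{\beta M}\log\frac1{\pi(\mathcal S)}.$$

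The Gibbs case rests on the next lemma. We write $\rho[\varphi]$ for the mean of a function $\varphi$ under a probability $\rho$ on a finite set.

*Lemma 2:* If $e^{-\chi}\le q\le1$ and $0<\beta\le(\log\chi)/\chi$, then for every $\rho$,

$$\log\frac{\rho[q^{1-\beta}]}{\rho[q^{-\beta}]}\ge\rho[\log q].$$

*Proof of Lemma 2:* The function $h(t)=\int_{-\beta}^{1-\beta}e^{rt}\,dr$ is convex, with $h(0)=1$ and $h(-\chi)\le e^{\beta\chi}/\chi\le1$. It follows that $h\le1$ on $[-\chi,0]$ and $h\ge1$ on $[0,\infty)$. Thus

$$e^{(1-\beta)t}-e^{-\beta t}=t\,h(t)\ge t\qquad\text{for all }t\ge-\chi.\tag{4}$$

The variable $U=\log q-\rho[\log q]$ is at least $-\chi$ and has mean zero. Averaging (4) at $t=U$ gives $\rho[e^{(1-\beta)U}]\ge\rho[e^{-\beta U}]$, which is the claim. $\square$

*Proof of Theorem 2:* Let $W(\mathcal S)=\prod_{i=K+1}^NQ_{\mathcal S}(Z_i)$. We show that both rules satisfy

$$M\,L(\hat P)\le-\frac1\beta\,\boldsymbol E\log\pi[W^\beta].\tag{5}$$

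This is enough, because $\pi[W^\beta]\ge\pi(\mathcal S)W(\mathcal S)^\beta$ and, by exchangeability, $-\boldsymbol E\log W(\mathcal S)=M\,L(Q_{\mathcal S})$.

For the progressive mixture, use the concavity of the logarithm, exchange $Z_N$ with $Z_j$, and telescope:

$$M\,L(\hat P)\le\sum_{j=K+1}^NL(G_{j,1})=-\boldsymbol E\log\prod_{j=K+1}^NG_{j,1}(Z_j)=-\boldsymbol E\log\pi[W].$$

For the Gibbs estimator, take $I=\{K+1,\dots,N\}$, $\rho=\pi W^\beta/\pi[W^\beta]$, and $q_i(\mathcal S)=Q_{\mathcal S}(Z_i)$. Leaving out $Z_i$ gives weights proportional to $\rho\,q_i^{-\beta}$, so

$$\hat P^{(i)}(Z_i)=\frac{\rho[q_i^{1-\beta}]}{\rho[q_i^{-\beta}]}.$$

By Lemma 2 and Jensen's inequality,

$$-\sum_{i\in I}\log\hat P^{(i)}(Z_i)\le-\rho[\log W]\le\frac1\beta\log\rho[W^{-\beta}]=-\frac1\beta\log\pi[W^\beta].$$

Taking expectations and using (2) gives (5). $\square$

## VI. Risk of the Four Estimators

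It remains to choose the size of the training set.

*Theorem 3:* Let $\hat P$ aggregate either the Laplace estimators, for exchangeable data, or the adaptive Laplace estimators, for i.i.d. data. Let the rule be either the progressive mixture, with $\beta=1$, or the Gibbs rule, with $0<\beta\le(\log\chi)/\chi$. Set

$$u=\sqrt{a-1},\qquad v=\sqrt{\frac{1+\log a}{\beta}},\qquad K=\left\lfloor\frac{Nu-v}{u+v}\right\rfloor,$$

and suppose that $K\ge0$, so that the estimator is defined. Then

$$R(\hat P)\le\inf_{\mathcal S\in\mathcal C_D,\ \theta}\left\{R(P_{\mathcal S,\theta})+\frac1{N+1}\sum_{s\in\mathcal S}\delta\bigl(g(s)+\zeta(s)\bigr)\right\},$$

where

$$\delta(\gamma)=(\sqrt\gamma+v)^2+\frac vu\,(u-\sqrt\gamma)^2+\frac{\gamma\,(u+v)^2}{u^2N}.$$

For Laplace estimators every term of the sum equals $\delta(u^2)=(u+v)^2(1+1/N)$, and the bound reads

$$R(\hat P)\le\inf_{\mathcal S\in\mathcal C_D,\ \theta}\left\{R(P_{\mathcal S,\theta})+\frac{|\mathcal S|}{N}\left(\sqrt{a-1}+\sqrt{\frac{1+\log a}{\beta}}\right)^2\right\}.$$

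*Remark 1:* The progressive mixture case contains [1, Theorem 4], and the Gibbs case contains [1, Theorem 6]. The estimators and the value of $K$ are the same. The constant $C_N$ of [1] is $\delta(u^2)$ with $1/N$ enlarged to $1/(N-2)$. The constant $\delta_N(s)$ of [1] is $\delta(\gamma_{K+1}(s))$ with $1/N$ enlarged to $1/(N-1)$.

*Remark 2:* With $\alpha=(\log\chi)/\chi$, the inverse temperature used in [1, Theorem 6] is

$$\beta_N=\frac{\sqrt{1+(\chi-1)(2-\alpha)\alpha}-1}{\chi-1}.$$

The formula appears there with a minus sign after the $1$ under the root. This is a misprint: it gives no positive number, whereas the plus sign gives the equivalent $\sqrt{2\log\log N}/\log N$ stated in [1]. Since $\sqrt{1+t}\le1+t/2$, we have $\beta_N<\alpha$, so Theorem 3 applies to $\beta_N$. One may also take $\beta=\alpha$. For fixed $a$ and large $N$, this divides the remainder for Laplace estimators by a factor equivalent to $\sqrt{(\log\log N)/2}$.

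*Proof of Theorem 3:* The choice of $K$ means that

$$n\le\frac{(N+1)u}{u+v}<n+1.\tag{6}$$

In particular $1\le n\le N$, so $M\ge1$ and $nM\ge n+M-1=N$. Theorems 1 and 2 and Lemma 1 give, for all $\mathcal S$ and $\theta$,

$$R(\hat P)\le R(P_{\mathcal S,\theta})+\sum_{s\in\mathcal S}\left(\frac{g(s)}n+\frac{\zeta(s)}{n+1}+\frac{v^2}M\right).$$

It therefore suffices to prove that, for $0\le g\le u^2$ and $\zeta\ge0$,

$$(N+1)\left(\frac gn+\frac\zeta{n+1}+\frac{v^2}M\right)\le\delta(g+\zeta).\tag{7}$$

Expanding the squares shows that $\delta$ is affine:

$$\delta(\gamma)=v(u+v)+\gamma\left(\frac{u+v}u+\frac{(u+v)^2}{u^2N}\right).$$

By (6), the coefficient of $\zeta$ on the left of (7) is less than $(u+v)/u$. So we need only check (7) for $\zeta=0$ and $g\in\{0,u^2\}$.

For $g=0$, the inequality says that $M\ge(N+1)v/(u+v)$, which follows from (6). For $g=u^2$, note that (6) is equivalent to $0\le uM-vn<u+v$. Hence

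$$(n+M)\left(\frac{u^2}n+\frac{v^2}M\right)=(u+v)^2+\frac{(uM-vn)^2}{nM}\le(u+v)^2\left(1+\frac1N\right)=\delta(u^2).\qquad\square$$

## VII. Conclusion

The four risk bounds of [1, Theorems 4 and 6] follow from exchangeability and a few scalar inequalities. On the training set, the leave-one-out identity is combined with $\log t\le t-1$. On the validation set, it is combined with (4) for the Gibbs rule, while a telescoping product handles the progressive mixture. Independence enters only through the two binomial estimates for the adaptive Laplace estimator. We do not address whether the Gibbs bound survives on context trees at a constant inverse temperature, a possibility raised in [1, Remark 6].

## References

[1] J.-P. Vert, "Adaptive context trees and text clustering," *IEEE Trans. Inform. Theory*, vol. 47, no. 5, pp. 1884–1901, 2001.

[2] O. Catoni, "'Universal' aggregation rules with exact bias bounds," preprint, 1999.

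[3] O. Catoni, "Gibbs estimators," Ecole Normale Supérieure, preprint LMENS-98-21, 1998.

[4] O. Catoni, *Statistical Learning Theory and Stochastic Optimization* (Lecture Notes in Mathematics, vol. 1851). Berlin: Springer-Verlag, 2004.

[5] A. R. Barron, "Are Bayes rules consistent in information?," in *Open Problems in Communication and Computation*, T. M. Cover and B. Gopinath, Eds. New York: Springer-Verlag, 1987, pp. 85–91.

[6] Y. Yang and A. R. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, no. 5, pp. 1564–1599, 1999.

[7] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens, "The context-tree weighting method: Basic properties," *IEEE Trans. Inform. Theory*, vol. 41, pp. 653–664, 1995.

[8] J. Mourtada, "Estimation of discrete distributions in relative entropy, and the deviations of the missing mass," arXiv:2504.21787, 2025.

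[9] M. M. Høgsgaard, P. Rebeschini, and T. Wegel, "Aggregation with exponential weights is optimal in expectation," arXiv:2607.02247, 2026.
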